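\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\TC}{\operatorname{TC}}
\newcommand{\Gc}{G^{\rm c}_\sigma}
\newcommand{\Gr}{G^{\rm r}_\sigma}

\begin{document}

\title{Joint Network-Source Coding: A Linear Lower Bound
on the Worst-Case Loss of Layered Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A layered code gives every sink of a network a prefix of one
progressive bit stream. Priority encoding over rainbow network
flows is such a code, and so is layered multicast with any network
code. We ask how far these codes can be from the full distortion
region when all links are error free. For every memoryless source
with finite variance and finite differential entropy, we construct
networks with $n$ sinks, and achievable mean squared errors, that
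every layered code exceeds by a factor $\Omega(n)$ at some sink.
For a Gaussian source this matches the known upper bound $n$ up to
a constant. A factor $n/2^{O(\sqrt{\log n})}$ is gained even by an
unbalanced multiple-description code whose relays only forward and
duplicate.
\end{abstract}

\section{Introduction}
\subsection{The Loss of Layered Codes: Problem Formulation}
\label{sec:form}

Sarshar and Wu \cite{sw} asked which distortions the sinks of a
capacitated network can achieve simultaneously. Their achievable
region uses Priority Encoding Transmission (PET) to make
descriptions. These travel in a rainbow network flow, in which
relays forward and duplicate. Each sink ends up with a prefix of a
single progressive stream. Later work kept this architecture and
delivered longer prefixes by network coding within and across
layers \cite{kim,spd}. It is also the basis of approximations to
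multiple-description rate regions \cite{tmd,mtd}. We study how much
remains to be gained after all such improvements.

The setting has four elements.\\
(1) A directed acyclic network $G$ has one source node, a set $T$
of sinks, and error-free links with capacities $R(e)$ in bits per
sample. In a code of length $L$ and tolerance $\epsilon$, link $e$
carries at most $L(R(e)+\epsilon)$ bits, which are a function of
the inputs of its tail.\\
(2) The source $X$ is real and memoryless, with finite variance and
finite differential entropy $h(X)$. Distortion is mean squared
error, and logarithms are binary. The distortion-rate function
obeys the Shannon lower bound
\begin{equation}\label{eq:slb}
D_X(\xi)\ge Q_X4^{-\xi},\qquad Q_X=4^{h(X)}/(2\pi e).
\end{equation}
(3) A vector $\mathbf d=(d_t;t\in T)$ is \emph{achievable} if, for
every $\epsilon>0$, some code of tolerance $\epsilon$ has
distortions at most $d_t+\epsilon$. These vectors form the region
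$\mathcal D_X(G)$.\\
(4) A vector $(\xi_t;t\in T)$ is \emph{deliverable} if, for every
$\epsilon>0$, there are arbitrarily long codes of tolerance
$\epsilon$ in which the source node holds a stream of independent
fair bits and each sink $t$ recovers the first
$\lfloor L(\xi_t-\epsilon)\rfloor$ of them with error probability at
most $\epsilon$. The \emph{layered region} $\mathcal L_X(G)$ is the
closure of the set of $\mathbf d$ such that $d_t\ge D_X(\xi_t)$ for
all $t$ and some deliverable $(\xi_t)$.

The network code in (4) may be nonlinear and may mix layers. The
PET codes of \cite{sw} are a special case. Define the \emph{loss}
\[
\lambda_X(G)=\inf\{\lambda:\lambda\mathbf d\in\mathcal L_X(G)
\text{ for all }\mathbf d\in\mathcal D_X(G)\}.
\]

For Gaussian sources, Avestimehr, Caire and Tse \cite{act} gave a
bound on the loss that is linear in the size of the network; see
also \cite{tcds}. Tian, Diggavi and Shamai
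\cite[Cor.~3 and Sec.~V]{tds} proved the following. If a unit
Gaussian source can be sent over a broadcast channel to $n$
receivers with distortions $d_t$, then successive refinement with a
degraded message set code achieves $\min(1,nd_t)$. A network whose
relay functions are fixed is a broadcast channel, so
\begin{equation}\label{eq:upper}
\lambda_X(G)\le |T|\qquad\text{for Gaussian }X.
\end{equation}

Over a noisy Gaussian broadcast channel, uncoded transmission
approaches this factor. That example relies on noise which the
designer cannot remove. For error-free links, Ozarow's
two-description region \cite{oz} gives a factor approaching $2$ in
the example network of \cite{sw}, and we know of no published lower
bound that grows with $|T|$. We show that (\ref{eq:upper}) has the
right order for error-free links, and the right exponent for
multiple descriptions with routing alone.

\subsection{Data-Dependent Erasures: a Tool for Lower Bounds}

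We first outline the idea. Cut $\ell$ consecutive bit planes of the
source into words of $m=4^\ell$ bits, and call these planes a level.
One sink receives the level intact. A second sink receives it with
one bit deleted from each word, at a position chosen by other, less
significant, source bits. Both receive all earlier planes.

Up to a constant, both sinks improve on the earlier planes by a
factor $m$ in distortion. Yet the two versions of the level have no
common information in the sense of G\'acs and K\"orner \cite{gk}, so
they cannot carry a common layer. A parity bit in each word would
repair this, but all better sinks pay for it. Over many more than
$m$ levels the payment is too large.

Three points need attention.

$\centerdot$ An error-free link deletes nothing, and a layered code
may use it in any way. The structure must be forced by additional
sinks. We do this with $O(m)$ sinks shared by all the levels. They
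check a short proof, by conditional independence, that common
information is absent. Such proofs are due to Romashchenko
\cite{rom} and were developed in \cite{mm}. The idea of imposing
entropy constraints through nested demands, with one message
serving as a pad, comes from Chan and Grant \cite{cg}.

$\centerdot$ The checking sinks are themselves allowed to lose
about $\frac12\log n$ bits. We remove this slack with a sequence of
stages, each of which controls the checks on its neighbors.

$\centerdot$ The result concerns worst-case order. Its constants
are very small, the rates grow with $n$, and the descriptions are
unbalanced. We do not determine the loss of PET among balanced
codes, nor whether routing alone gains $\Omega(n)$.

Section \ref{sec:net} defines the networks. The results are stated
and proved in Section \ref{sec:res}.

\section{Tested Description Networks}\label{sec:net}

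A \emph{description network} is given by a list of descriptions and
a list of sinks, each receiving some of the descriptions. A
description $U$ has a capacity $|U|$ and its own relay. Links of
capacity $|U|$ join the source node to this relay, and the relay to
each sink that receives $U$. When the relays copy their inputs, the
result is a rainbow network flow. For a set of descriptions,
$|\cdot|$ denotes total capacity. Descriptions of capacity zero are
omitted.

For an integer $\ell\ge1$, put $m=4^\ell$ and
$F=\mathbb F_2^{2\ell}$. A \emph{word} is a triple
\[
(b,j,\delta)\in\{0,1\}^F\times F\times\{0,1\}.
\]
Functions of a word are viewed as partitions of the set of words,
and as random variables under the uniform distribution. Two of them
are
\[
\alpha=\bigl(j,(b_i)_{i\ne j}\bigr),\qquad \beta=b.
\]
A \emph{derivation} is a binary tree labelled by such functions.
Each leaf is labelled $\alpha$ or $\beta$. Each internal node $\chi$
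has two children $\varphi,\psi$ with $I(\varphi;\psi\mid\chi)=0$.
Lemma \ref{lem:tree} gives a derivation with a constant at the root
and at most $64m$ leaves. We fix one for each $\ell$.

Fix an integer $\kappa>H(\lfloor X\rfloor)$. This entropy is finite
because the variance is. For each integer $\sigma\ge1$ we define a
coding network $\Gc$ and a routing network $\Gr$. Each sink $t$ is
assigned an integer \emph{depth} $q_t$.

(1) \emph{Stages.} There is a stage for each integer $g$ with
$|g|\le\sigma+2$. It has parameters
\[
\ell=\sigma+3-|g|,\qquad m=4^\ell,
\]
and levels $k=1,\dots,K$. In $\Gc$ we take $K=2^{13}m$. In $\Gr$ we
take $K=s^p$, where $p=\lceil\sqrt\ell\,\rceil+1$ and $s$ is the
least power of two with
\begin{equation}\label{eq:s}
(s/2)^p\ge2^{13}psm .
\end{equation}
Minimality gives $(s/2)^{p-1}<2^{p+13}pm$. Hence
$\log s=O(\sqrt\ell)$ and $K=m2^{O(\sqrt\ell)}$. In both networks $m$
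divides $K$.

(2) \emph{Base descriptions.} Level $k$ of stage $g$ has
descriptions $B_{g,k}$ and $J_{g,k}$, of capacities $\ell$ and
$(2\ell+1)\ell/m$. Write $\Omega_{g,k}=(B_{g,k},J_{g,k})$ and
$\Omega_g=(\Omega_{g,k})_k$. Note that $|\Omega_g|$ is an integer.
One more base description $N$ has capacity
$\kappa+\max_g|\Omega_g|$. Put
\[
\Lambda_{g,k}=(N,\Omega_{<g},B_{g,1},\dots,B_{g,k-1}),\quad
r_{g,k}=|\Lambda_{g,k}|.
\]

In our joint code, $\Omega_{g,k}$ will hold $\ell L/m$ words, with
their parts $b$ in $B_{g,k}$ and their parts $(j,\delta)$ in
$J_{g,k}$. A \emph{feature} $u$ of stage $g$ is a list
$(u_1,\dots,u_K)$ of functions of a word. Its value is obtained by
applying $u_k$ to each word of level $k$, and its rate is
\[
\|u\|=\frac\ell m\sum_kH(u_k).
\]
A single function $\varphi$ stands for the feature
$(\varphi,\dots,\varphi)$. A set $U$ of descriptions \emph{carries}
$u$ if $|U|=\|u\|$ and, in the joint code, its content is a
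one-to-one encoding of the value of $u$. Nothing is assumed about
its content in other codes.

(3) \emph{Level sinks.} A description $A_{g,k}$ of capacity
$H(\alpha)\ell/m$ carries $\alpha$ on level $k$. There are two sinks
of depth $r_{g,k}+\ell$. One receives $(\Lambda_{g,k},A_{g,k})$ and
the other receives $(\Lambda_{g,k},B_{g,k})$.

(4) \emph{Tests.} Let $U$ be a set of descriptions which, together
with $N$, determines a feature $u$ of stage $g$ in the joint code.
A \emph{lower test} for $U$ adds a description $\bar U$ of capacity
$|\Omega_g|-\|u\|$, and a sink of depth $r_{g+2,1}$ that receives
\[
(N,\Omega_{<g},\Omega_{g+1},U,\bar U).
\]

Let $U^1,U^2$ carry $u^1,u^2$. An \emph{upper test} for this pair
adds a description $V$ carrying $(u^1,u^2)$, and descriptions
$P^1,P^2$ of capacity $|N|$. In the joint code $P^i=N\oplus U^i$,
with $U^i$ padded by zeros. The test also adds lower tests for
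$V,P^1,P^2$, with features $(u^1,u^2),u^1,u^2$ respectively, and four
sinks of depth $r_{g,1}$ that receive
\[
(\Omega_{<g},P^i,U^i)\quad\text{or}\quad(\Omega_{<g},P^i,V),
\qquad i=1,2.
\]
An upper test thus has seven sinks.

(5) \emph{Tested stages.} For $|g|\le\sigma$, associate with each
node $\chi$ of the derivation a set $W_\chi$ carrying $\chi$. At the
leaves use $W_\alpha=(A_{g,k})_k$ and $W_\beta=(B_{g,k})_k$. At each
internal node use a new description. For each internal node $\chi$
with children $\varphi,\psi$, add upper tests for
$(W_\varphi,W_\chi)$ and $(W_\psi,W_\chi)$, and lower tests for
$W_\chi$ and $(W_\varphi,W_\psi,W_\chi)$.

(6) \emph{The two variants.} In $\Gc$, the link into the relay of
$A_{g,k}$ does not start at the source node. It starts at a coding
node that receives only $B_{g,k}$ and $J_{g,k}$.

The network $\Gr$ has no coding nodes, so it is a description
network. Instead, in each tested stage we identify the levels with
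$\{1,\dots,s\}^p$. A \emph{slab} is a set $M$ of levels obtained by
fixing one coordinate. For each of the $ps$ slabs, add an upper test
for the pair $(A_{g,k})_{k\in M}$, $(\Omega_{g,k})_{k\in M}$.

Each stage has at most $2K+16\cdot64m$ sinks, and at most
$7ps\le7K$ more in $\Gr$. The sum of $m$ over all stages is less
than $107\cdot4^\sigma$. Therefore
\begin{equation}\label{eq:count}
|T(\Gc)|\le2^{21}4^\sigma,\qquad
|T(\Gr)|\le4^\sigma2^{c\sqrt\sigma}
\end{equation}
for an absolute constant $c$.

\section{Lower Bound Results}\label{sec:res}

Our main result is as follows.

\begin{thm}\label{main}
Let $X$ be a real memoryless source with finite variance and finite
differential entropy, under mean squared error. There is $c_X>0$
such that for all sufficiently large $n$:

(a) Some acyclic error-free network $G$ with at most $n$ sinks has
$\lambda_X(G)\ge c_Xn$.

(b) Some description network $G$ with at most $n$ sinks has
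$\lambda_X(G)\ge c_Xn2^{-c\sqrt{\log n}}$. The distortions that
witness this are achieved with relays that only forward and
duplicate.

For Gaussian $X$, the supremum of $\lambda_X(G)$ over networks with
at most $n$ sinks is therefore $\Theta(n)$.
\end{thm}

The proof has two parts. The first says that a joint code serves
each sink essentially to its depth.

\begin{thm}\label{thm:ach}
In both $\Gc$ and $\Gr$, the distortions
$d_t=3\cdot4^{\kappa-q_t}$ are achievable. In $\Gr$ the relays only
copy their inputs.
\end{thm}

\begin{proof}
Let $L$ be a large multiple of every $m$. Form a stream that begins
with a header of $\kappa L$ bits and continues with the bit planes
of the fractional parts of the $L$ samples, most significant first.
The header encodes the integer parts, except on an event of
vanishing probability. One header value is reserved to signal
failure.

Put the first $|N|L$ bits in $N$. Then fill the stages in increasing
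order of $g$, each in the order
$B_{g,1},\dots,B_{g,K},J_{g,1},\dots,J_{g,K}$. Thus $\Lambda_{g,k}$
holds the first $r_{g,k}L$ bits, and $B_{g,k}$ holds the next $\ell$
whole planes. The part $b$ of each word is taken from a single
plane.

Add modulo two a uniformly random string, known to all nodes, to
the bits outside $N$. The words become independent and uniform.
With probability tending to one, the word sequence of each level is
then typical, meaning that its empirical distribution is within
$L^{-1/3}$ of uniform. Fix strings for which this probability still
tends to one.

If the header fails or a level is atypical, the source signals
failure and substitutes fixed typical sequences. Every sink
recovers $N$, as shown below, and outputs zero in this case. Since
$\mathbb EX^2<\infty$, failures add $o(1)$ to the distortion.

By counting types, a feature $u$ takes at most $2^{L(\|u\|+o(1))}$
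values on typical sequences. Each value has at most
$2^{L(|\Omega_g|-\|u\|+o(1))}$ typical preimages. So a description
can carry $u$ by sending the index of its value, and $\bar U$ can
send the index of the preimage. Each $A_{g,k}$ is a function of
$\Omega_{g,k}$, as $\Gc$ requires.

The sink of a lower test recovers $u$, and then $\Omega_g$. Each of
the four other sinks of an upper test computes $U^i$ and recovers
$N=P^i\oplus U^i$. These sinks, and the level sinks that receive
$B_{g,k}$, know the first $q_tL$ bits of the stream. Their squared
error is at most $4^{\kappa-q_t}$.

The level sink that receives $A_{g,k}$ knows $f=r_{g,k}-\kappa$ whole
planes. In each of the next $\ell$ planes it misses a fraction $1/m$
of the digits, at known positions. It truncates each sample at the
first unknown digit. Its mean squared error is at most
\[
\frac1m\sum_{i\ge0}4^{-f-i}+4^{-f-\ell}
=\frac73\,4^{\kappa-q_t}.\qedhere
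\]
\end{proof}

The second part says that a layered code falls $\sigma$ bits short
somewhere.

\begin{thm}\label{thm:conv}
The vector $(q_t-\sigma;t\in T)$ is not deliverable in $\Gc$ or in
$\Gr$.
\end{thm}

These two theorems imply Theorem \ref{main}. Let $\mathbf d$ be as
in Theorem \ref{thm:ach}, and suppose that
$\lambda\mathbf d\in\mathcal L_X$ with
$\lambda<Q_X4^{\sigma-\kappa}/3$. By (\ref{eq:slb}), some deliverable
vector has $\xi_t\ge q_t-\sigma$ for all $t$, contrary to Theorem
\ref{thm:conv}. Both networks therefore have loss at least
$Q_X4^{\sigma-\kappa}/3$. In view of (\ref{eq:count}), take
$\sigma=\lfloor(\log n-21)/2\rfloor$ for (a), and
$\sigma=\lfloor(\log n-c\sqrt{\log n})/2\rfloor$ for (b). The last
assertion follows from (\ref{eq:upper}).

The rest of the paper proves Theorem \ref{thm:conv}. We begin with
the derivation used in the construction.

\begin{lem}\label{lem:tree}
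There is a derivation with a constant at the root and at most $64m$
leaves.
\end{lem}

\begin{proof}
The \emph{cost} of a partition is the least number of leaves in a
derivation with that root. We use two rules.

\emph{Selection.} Suppose each cell of $\chi$ lies in a cell of
$\varphi$ or in a cell of $\psi$. Then $I(\varphi;\psi\mid\chi)=0$,
so the cost of $\chi$ is at most the sum of the costs of $\varphi$
and $\psi$.

\emph{Squares.} Take disjoint four-element sets $\{x,y,y',z\}$ such
that $\varphi$ is constant on each $\{x,y,y'\}$ and $\psi$ is
constant on each $\{y,y',z\}$. Let $\chi_1$ have cells
$\{x,y\},\{y',z\}$, let $\chi_2$ have cells $\{x,y'\},\{y,z\}$, and
let $\chi$ have cells $\{x,y,y',z\}$. All other cells are singletons.
Selection applies to $\chi_1$ and $\chi_2$, and
$I(\chi_1;\chi_2\mid\chi)=0$. So the cost of $\chi$ is at most twice
the sum of the costs of $\varphi$ and $\psi$. (A similar splitting
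appears in \cite{mm}.)

Put $c_i=b_{j+i}$ for $i\in F$. Then $j$, $\delta$ and the $c_i$ are
independent uniform coordinates of a word. For $I\subseteq F$, let
$\pi_I$ delete the coordinates $c_i$, $i\in I$. Each cell of
$\pi_{\{0\}}$ lies in a cell of $\alpha$, so $\pi_{\{0\}}$ has cost at
most $2$.

Let $i\ne0$. The cells of $\pi_{\{i\}}$ are the pairs
$x=(b,j,\delta)$, $x'=(b',j,\delta)$, where $b$ and $b'$ differ
exactly at $j+i$. Choose $F_0\subset F$ containing one element of
each pair $\{j,j+i\}$. Divide the cells into four classes, according
to $\delta$ and to whether $j\in F_0$. For each cell put
\[
y_a=(b,j+i,a),\quad y'_a=(b',j+i,a),\qquad a=0,1.
\]
Within a class, the sets $\{x,x',y_0,y_1,y_0',y_1'\}$ are disjoint.
The function $\alpha$ is constant on $\{y_0,y_1,y_0',y_1'\}$, and
$\beta$ is constant on $\{x,y_0,y_1\}$ and on $\{x',y_0',y_1'\}$.

For one class, the square rule gives a partition with cells
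$\{x,y_0,y_1,y_0'\}$ and a partition with cells
$\{x',y_0',y_1',y_0\}$, each of cost at most $4$. Applied to these
two, it gives a partition with cells $\{x,y_0,y_0',x'\}$ and cost at
most $16$. Three selections combine the four classes. Hence
$\pi_{\{i\}}$ has cost at most $64$.

For $i\notin I$, the functions $\pi_I$ and $\pi_{\{i\}}$ are
independent given $\pi_{I\cup\{i\}}$. So $\pi_F=(j,\delta)$ has cost
at most $64(m-1)+2$. Finally, $\pi_F$ and $\beta$ are independent,
and can be the children of a constant root.
\end{proof}

Now suppose that $(q_t-\sigma)$ is deliverable, and take a sequence
of codes with $\epsilon\to0$ and $L\to\infty$. From here on, a
description denotes the random content of the link into its relay.
The input of a sink is a function of the descriptions it receives.

Entropies of code variables are divided by $L$, and terms that
vanish along the sequence are not written. This is harmless,
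because the number of inequalities used is bounded in terms of
$\sigma$. In particular, Fano's inequality lets us treat a decoded
prefix as a function of the descriptions at the sink.

Let $Z_{g,k}$ be the prefix decoded by the two sinks of level
$(g,k)$. Its entropy is $r_{g,k}+\ell-\sigma$. Define
\begin{align}
x_{g,k}&=H(Z_{g,k}\mid\Lambda_{g,k}),\notag\\
e_{g,k}&=\bigl[r_{g,k}-H(\Lambda_{g,k})\bigr]
+H(\Lambda_{g,k}\mid Z_{g,k}),\label{eq:e}
\end{align}
and $e_g=\min_ke_{g,k}$. Both terms in (\ref{eq:e}) are
nonnegative. Also $e_{g,k}=r_{g,k}-I(Z_{g,k};\Lambda_{g,k})$ and
$x_{g,k}\le H(B_{g,k})\le\ell$. Hence
\begin{equation}\label{eq:ex}
e_{g,k}=x_{g,k}+|g|-3,\qquad 0\le e_{g,k}\le\sigma.
\end{equation}

Fix a tested stage $g$, and put
\[
\Delta=\max(e_{g-1},e_{g+1},e_{g+2}),\quad
C=(N,\Omega_{<g},\Omega_{g+1}).
\]
Applying (\ref{eq:e}) at the minimizing levels of stages $g+2$,
$g+1$ and $g-1$ gives, in that order, three facts.\\
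(F1) Any set $U$ of base descriptions from $(N,\Omega_{\le g+1})$ has
entropy at least $|U|-\Delta$, even given all the others in this
list.\\
(F2) Given the descriptions at a sink of depth $r_{g+2,1}$, the
entropy of $\Omega_g$ is at most $\Delta$.\\
(F3) Given the descriptions at a sink of depth $r_{g,1}$, the
entropy of $N$ is at most $\Delta$.

A prime on an information quantity denotes conditioning on $C$. The
next lemma shows that the tests work.

\begin{lem}\label{lem:test}
A lower test implies $H'(U)\ge\|u\|-2\Delta$. An upper test implies
$H'(U^1,U^2)\le\|(u^1,u^2)\|+14\Delta$. At each internal node of the
derivation,
\begin{equation}\label{eq:node}
I'(W_\varphi;W_\psi\mid W_\chi)\le32\Delta.
\end{equation}
\end{lem}

\begin{proof}
By (F1) and (F2),
\[
|\Omega_g|-\Delta\le H'(\Omega_g)\le H'(U)+|\bar U|+\Delta,
\]
which is the first claim.

For an upper test, let $\Xi=(\Omega_{<g},\Omega_{g+1})$. By (F3),
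$H(N,P^i,V\mid\Xi)\le|N|+|V|+\Delta$. By (F1),
$H(N\mid\Xi)\ge|N|-\Delta$. The same argument applies with $U^i$ in
place of $V$, so
\[
H'(P^i,V)\le|V|+2\Delta,\quad H'(P^i,U^i)\le\|u^i\|+2\Delta.
\]
The lower test for $P^i$ now gives $H'(U^i\mid P^i)\le4\Delta$, and
therefore $H'(U^i,V)\le|V|+6\Delta$. By submodularity and the lower
test for $V$,
\begin{align*}
H'(U^1,U^2)&\le H'(U^1,V)+H'(U^2,V)-H'(V)\\
&\le|V|+14\Delta.
\end{align*}

The left side of (\ref{eq:node}) equals
\begin{multline*}
H'(W_\varphi,W_\chi)+H'(W_\psi,W_\chi)\\
-H'(W_\varphi,W_\psi,W_\chi)-H'(W_\chi).
\end{multline*}
The four tests at the node bound this by
$(K\ell/m)I(\varphi;\psi\mid\chi)+32\Delta=32\Delta$.
\end{proof}

These tests concern the whole stage, whereas $x_{g,k}$ concerns one
level given the earlier ones. We connect the two by conditional
copies, as in Zhang and Yeung \cite{zy}. Drop the index $g$ from
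level variables, and let $\Theta_k=(A_k,\Omega_k)$. For a set $S$ of
levels, the total correlation is
\[
\TC(\Theta_S)=\sum_{k\in S}H(\Theta_k)-H(\Theta_S).
\]
It equals $\sum_{k\in S}I(\Theta_k;\Theta_{S\cap[1,k)})$. Hence it
does not increase when the variables pass through separate,
independent channels. Put
\[
\tau(S)=I'(\Theta_S;\Theta_{S^c})+\TC'(\Theta_S\mid\Theta_{S^c}).
\]

\begin{lem}\label{lem:sum}
For every set $S$ of levels of a tested stage,
\[
\sum_{k\in S}x_k\le65m\bigl(32\Delta+\tau(S)\bigr).
\]
\end{lem}

\begin{proof}
Write $\Gamma=\Theta_{S^c}$, and let $\mathcal V$ be the collection
of all variables of the code. Given $\mathcal V$, draw $\Gamma^*$
from the conditional law of $\Gamma$ given $(C,\Theta_S)$. Then,
independently for each $k\in S$, draw $(Y_k,Z_k^*)$ from the
conditional law of $(B_{<k},Z_k)$ given $(C,\Gamma,\Theta_k)$,
evaluated at $(C,\Gamma^*,\Theta_k)$. Thus
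\begin{equation}\label{eq:copy}
(C,\Gamma^*,\Theta_k,Y_k,Z_k^*)\sim(C,\Gamma,\Theta_k,B_{<k},Z_k).
\end{equation}
Put $Y=(\Gamma^*,Y_S)$ and $Z^*=(Z_k^*)_{k\in S}$. The $Y_k$ are
independent given $(\mathcal V,\Gamma^*)$, so
\begin{align*}
I'(Y;\mathcal V)&\le I'(\Gamma;\Theta_S)
+\sum_{k\in S}I'(B_{<k};\Theta_k\mid\Gamma)\\
&\le\tau(S).
\end{align*}
The last step holds because $B_{<k}$ is a function of
$(\Gamma,\Theta_{S\cap[1,k)})$. Consequently, conditioning on $Y$
increases the left side of (\ref{eq:node}) by at most $\tau(S)$.

Any discrete random variables satisfy the inequality
\[
H(Z|W)\le H(Z|U)+H(Z|V)+I(U;V|W)
\]
used in \cite{rom,mm}. It follows from
$I(Z;U|W)\le I(V;U|W)+H(Z|V,W)$. Apply it to $Z^*$ at each internal
node of the derivation, conditionally on $(C,Y)$. By
(\ref{eq:copy}) and the level sinks, $Z^*$ is a function of
$(C,Y,W_\alpha)$ and also of $(C,Y,W_\beta)$. So the leaves
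contribute nothing. The description at the root is empty, and we
obtain
\begin{equation}\label{eq:zup}
H'(Z^*\mid Y)\le64m\bigl(32\Delta+\tau(S)\bigr).
\end{equation}

Given $(C,\Gamma^*)$, the pairs $(Y_k,Z_k^*)$ are obtained from the
$\Theta_k$ through independent channels. Their total correlation is
therefore at most $\TC'(\Theta_S\mid\Gamma)$. Using also
$H'(Y_S|\Gamma^*)\le\sum_{k\in S}H'(Y_k|\Gamma^*)$ and
(\ref{eq:copy}), we get
\begin{equation}\label{eq:zlow}
H'(Z^*|Y)\ge\sum_{k\in S}H'(Z_k|\Gamma,B_{<k})
-\TC'(\Theta_S|\Gamma).
\end{equation}

Finally, $Z_k$ is a function of $(\Lambda_k,B_k)$, so
\begin{align*}
x_k-H'(Z_k|\Gamma,B_{<k})
&=I(Z_k;\Omega_{g+1},\Gamma\mid\Lambda_k)\\
&\le I(B_k;\Omega_{g+1},\Gamma\mid\Lambda_k)\\
&\le\ell-H'(B_k\mid\Gamma,B_{<k}).
\end{align*}
Since $\Gamma$ contains $B_{S^c}$, the sum of the last expression
over $S$ is $|S|\ell-H'(B_S|\Gamma)$. By (F1) this is at most
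$\Delta+I'(\Theta_S;\Gamma)$. Together with (\ref{eq:zlow}) it gives
\[
\sum_{k\in S}x_k\le H'(Z^*|Y)+\tau(S)+\Delta,
\]
and (\ref{eq:zup}) completes the proof.
\end{proof}

We need a large set $S$ with small $\tau(S)$. In $\Gc$ the coding
nodes provide one. In $\Gr$ we use the next lemma, which applies
the familiar device of reducing correlation by conditioning on a
random subset (see, e.g., \cite{rt}) one coordinate at a time.

\begin{lem}\label{lem:grid}
Let $s$ be even, and let $\Theta_k$, $k\in\{1,\dots,s\}^p$, be finite
random variables. Suppose that, in each of the $p$ directions, the
$s$ slabs $M$ satisfy $\sum_MH(\Theta_M)-H(\Theta)\le\gamma$. Then
some set $S$ of $(s/2)^p$ indices has
\[
I(\Theta_S;\Theta_{S^c})\le p\gamma,\qquad
\TC(\Theta_S\mid\Theta_{S^c})\le p\gamma.
\]
The same holds with all entropies conditioned on a further
variable.
\end{lem}

\begin{proof}
Any union $M$ of parallel slabs has
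$I(\Theta_M;\Theta_{M^c})\le\gamma$. We construct
$S_0\supset\dots\supset S_p$, where $S_i$ restricts each of the first
$i$ coordinates to $s/2$ values. A \emph{cell} of $S_i$ is obtained
by fixing these $i$ coordinates. Let $H_i$ and $I_i$ denote
conditioning on $\Theta_{S_i^c}$, and put
\[
t_i=\sum_{\text{cells }Q}H_i(\Theta_Q)-H_i(\Theta_{S_i}).
\]
Then $t_0=0$. We show that $t_{i+1}\le t_i+\gamma$ can be arranged.

Choose a uniformly random set $D$ of $s/2$ values for coordinate
$i+1$. Let $S'$ be the part of $S_i$ where that coordinate is in
$D$, and let $S''=S_i\setminus S'$. Each cell $Q$ splits into parts
$Q_1,\dots,Q_s$ according to this coordinate. Reveal these parts in
random order. The expected conditional entropy of the next part is
nonincreasing. Comparing step $s/2+1$ with the first $s/2$ steps
gives
\[
\mathbb E\sum_{v\in D}H_i(\Theta_{Q_v}\mid\Theta_{Q\cap S''})
\le\mathbb E\,H_i(\Theta_{Q\cap S''}).
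\]
Total correlation does not increase under restriction of the cells,
so $\sum_QH_i(\Theta_{Q\cap S''})\le H_i(\Theta_{S''})+t_i$. With
$S_{i+1}=S'$ it follows that
\begin{align*}
\mathbb E\,t_{i+1}&\le t_i+\mathbb E\bigl[H_i(\Theta_{S''})
-H_i(\Theta_{S'}\mid\Theta_{S''})\bigr]\\
&=t_i+\mathbb E\,I_i(\Theta_{S'};\Theta_{S''})\le t_i+\gamma.
\end{align*}
The equality holds because $S'$ and $S''$ have the same
distribution. For the last step, the chain rule bounds
$I_i(\Theta_{S'};\Theta_{S''})$ by $I(\Theta_M;\Theta_{M^c})$, where
$M$ is the union of the slabs selected by $D$. Fix a choice of $D$
that is no worse than the average.

The cells of $S=S_p$ are single indices, so $t_p\le p\gamma$ is the
second claim. The function $M\mapsto I(\Theta_M;\Theta_{M^c})$ is
nonnegative and submodular, and $S$ is the intersection of $p$
unions of parallel slabs. This gives the first claim. Further
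conditioning changes no step.
\end{proof}

We can now compare a stage with its neighbors.

\begin{lem}\label{lem:rec}
In both networks, for $|g|\le\sigma$,
\[
e_g\le\tfrac12\max(e_{g-1},e_{g+1},e_{g+2})+|g|-3.
\]
\end{lem}

\begin{proof}
By (\ref{eq:ex}) it suffices to find a level with
$x_k\le\Delta/2$. In both networks (F1) gives
$H'(\Theta)\ge|\Omega_g|-\Delta$.

In $\Gc$, each $A_k$ is a function of $\Omega_k$, so
$\sum_kH'(\Theta_k)\le|\Omega_g|$. The set $S$ of all levels thus has
$\tau(S)\le\Delta$. By Lemma \ref{lem:sum}, the average of $x_k$ is at
most $65\cdot33\,\Delta/2^{13}\le\Delta/2$.

In $\Gr$, the slab tests and Lemma \ref{lem:test} give
$H'(\Theta_M)\le|\Omega_g|/s+14\Delta$ for each slab $M$. So Lemma
\ref{lem:grid} applies, conditionally on $C$, with
$\gamma=15s\Delta$. It yields a set $S$ of $(s/2)^p$ levels with
$\tau(S)\le30ps\Delta$. By Lemma \ref{lem:sum}, (\ref{eq:s}) and
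$ps\ge4$, the average of $x_k$ over $S$ is at most
\[
\frac{65(32+30ps)}{2^{13}ps}\,\Delta\le\frac\Delta2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conv}]
Let $\mu=\max_g(e_g-2|g|)$. By (\ref{eq:ex}), $\mu\ge e_0\ge0$, while
$e_g-2|g|\le-\sigma-2$ for $|g|>\sigma$. The maximum is therefore
attained at a tested stage $g$. Each of $e_{g-1},e_{g+1},e_{g+2}$ is
at most $\mu+2|g|+4$. Lemma \ref{lem:rec} gives
\[
\mu=e_g-2|g|\le\frac\mu2-1.
\]
Hence $\mu\le-2$, a contradiction.
\end{proof}

This completes the proof of Theorem \ref{main}.

\end{document}
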